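# Local Coordinate Coding with Local Tangents: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Zhang (2010) bounded the error made when a smooth function on a manifold is replaced by a linear function of local coordinate codes and tangent features. This paper gives a simpler proof of their bound, with the same constants. The observation behind it is that their third order smoothness condition says exactly that a certain function of two points is almost symmetric. The bound then follows by moving one argument of this function, exchanging the two arguments, and moving one argument again. Each step contributes one term of the bound. The proof needs no intermediate lemma and works for every norm.

## 1. Introduction

The subject of this paper is the approximation of a nonlinear function $f$ on $\mathbb{R}^d$ from information stored at finitely many anchor points. Local Coordinate Coding, or LCC (Yu et al., 2009), represents a point $x$ by weights $\gamma_v$ on the anchors $v$. The weights sum to one and are chosen so that $h=\sum_v\gamma_v v$ is near $x$. The value $f(x)$ is then estimated by $\sum_v\gamma_v f(v)$.

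In (Yu & Zhang, 2010), each value $f(v)$ receives a correction equal to half the first order Taylor term, taken along the tangent plane of the data manifold. The main theoretical result there, Lemma 3.1, bounds the resulting error. Its proof has two stages. The first establishes a bound without tangent planes (their Lemma 2.2) by inserting a vanishing sum of gradient terms and regrouping. The second compares the two approximations through an orthogonal projection. Later work restates the first bound (Do & Cheung, 2016) or adapts the approach to generative models (Cao et al., 2020). The original proof is the simplest earlier one that we know.

Our proof uses the function

$$H(a,y)=f(a)+0.5\,\nabla f(a)^\top(y-a).$$

If $p_v$ is the point nearest to $x$ on the tangent plane at $v$, the whole argument is

$$f(x)=H(x,x)\;\approx\;H(x,h)=\sum_v\gamma_vH(x,v)\;\approx\;\sum_v\gamma_vH(v,x)\;\approx\;\sum_v\gamma_vH(v,p_v).$$

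The last expression is the approximation of Yu and Zhang. The error of each "$\approx$" is read directly from the hypotheses.

The ingredients have a history. When $f$ is quadratic, $H$ is its classical polar form, or blossom (Ramshaw, 1989), and is exactly symmetric. Using symmetry and affinity in place of calculation is the standard blossoming technique. Damping Taylor terms to raise the order of a linear scheme is also well known (Han, 2003; de Boor, 2005; Guessab et al., 2006; Waldron, 2009; Kraaijpoel & van Leeuwen, 2010), and the factor $0.5$ is used in graphics (James, 2020). Our contribution is to read the hypothesis of Yu and Zhang as approximate symmetry of $H$ and to derive their manifold bound from it in one pass.

Section 2 expresses the smoothness conditions through $H$. Section 3 states the main theorem. Section 4, which the main theorem does not depend on, applies the same symmetry to curved manifolds. Section 5 compares the two proofs. The proofs are in Appendix A.

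## 2. Local Coordinate Coding and Approximate Symmetry

Let $\|\cdot\|$ be any norm on $\mathbb{R}^d$. The two definitions below are those used in (Yu & Zhang, 2010).

**Definition 2.1 (Smoothness Conditions)** *Let $\alpha,\beta,\nu\ge0$. We call a differentiable $f:\mathbb{R}^d\to\mathbb{R}$ $(\alpha,\beta,\nu)$-Lipschitz smooth when all $a,y\in\mathbb{R}^d$ satisfy*

$$\begin{aligned}
|\nabla f(a)^\top(y-a)|&\le\alpha\|y-a\|,\\
|f(y)-f(a)-\nabla f(a)^\top(y-a)|&\le\beta\|y-a\|^2,\\
|f(y)-f(a)-0.5(\nabla f(y)+\nabla f(a))^\top(y-a)|&\le\nu\|y-a\|^3.
\end{aligned}$$

The function $H(a,y)=f(a)+0.5\nabla f(a)^\top(y-a)$ is affine in $y$, and $H(a,a)=f(a)$. Since $y-a$ ranges over all vectors, the first condition bounds the cost of *moving* the second argument:

$$|H(a,y)-H(a,y')|\le0.5\,\alpha\|y-y'\|. \tag{1}$$

The expression inside the absolute value in the third condition is $H(y,a)-H(a,y)$. That condition therefore bounds the cost of *exchanging* the arguments:

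$$|H(a,y)-H(y,a)|\le\nu\|y-a\|^3. \tag{2}$$

Thus (1) and (2) are the hypotheses themselves in new notation. The condition involving $\beta$ will not be used.

**Definition 2.2 (Coordinate Coding)** *A coordinate coding $(\gamma,C)$ consists of a finite set $C\subset\mathbb{R}^d$ of anchors and, for each $x\in\mathbb{R}^d$, real weights $[\gamma_v(x)]_{v\in C}$ with sum one. We write*

$$h_{\gamma,C}(x)=\sum_{v\in C}\gamma_v(x)\,v.$$

The weights may be negative. Because they sum to one, every affine function $\ell$ satisfies $\ell(h_{\gamma,C}(x))=\sum_v\gamma_v(x)\ell(v)$.

## 3. Data Manifolds

We also keep the notion of manifold used in (Yu & Zhang, 2010).

**Definition 3.1 (Smooth Manifold)** *A set $\mathcal M\subset\mathbb{R}^d$ is a smooth manifold of intrinsic dimensionality $m$, with constant $c(\mathcal M)$, when each $v\in\mathcal M$ has a tangent plane $T_v=v+\mathrm{span}\{u_1(v),\dots,u_m(v)\}$ such that*

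$$\mathrm{dist}(x,T_v)\le c(\mathcal M)\|x-v\|^2\qquad\text{for all }x\in\mathcal M. \tag{3}$$

Let $p_v(x)$ be a point of $T_v$ nearest to $x$. The local tangent approximation of $f$ is

$$\hat f(x)=\sum_{v\in C}\gamma_v(x)\,H(v,p_v(x)).$$

For the Euclidean norm and orthonormal directions, such as those produced by local PCA, we have $p_v(x)=v+\sum_k((x-v)^\top u_k(v))\,u_k(v)$. In that case

$$\hat f(x)=\sum_{v\in C}\gamma_v(x)\Big[f(v)+0.5\sum_{k=1}^m\big(\nabla f(v)^\top u_k(v)\big)\big((x-v)^\top u_k(v)\big)\Big]. \tag{4}$$

**Theorem 3.1 (Local Tangent Bound)** *Suppose that $f$ is $(\alpha,\beta,\nu)$-Lipschitz smooth, $\mathcal M$ is a smooth manifold, and $(\gamma,C)$ is a coordinate coding with $C\subset\mathcal M$. Then every $x\in\mathcal M$ satisfies*

$$\begin{aligned}
|f(x)-\hat f(x)|\le{}&0.5\,\alpha\|x-h_{\gamma,C}(x)\|+0.5\,\alpha\,c(\mathcal M)\sum_{v\in C}|\gamma_v(x)|\,\|x-v\|^2\\
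&+\nu\sum_{v\in C}|\gamma_v(x)|\,\|x-v\|^3.
\end{aligned}$$

This is Lemma 3.1 of (Yu & Zhang, 2010) at full strength. For an inner product norm, $p_v(x)=v+P_v(x-v)$, where $P_v$ is the orthogonal projection onto the span of the $u_k(v)$. The theorem is then exactly the inequality proved in their Appendix A.3. Their Lemma 2.2 is the special case $\mathcal M=\mathbb{R}^d$, $m=d$, $c(\mathcal M)=0$, in which $p_v(x)=x$.

Their printed statement differs from what their appendix proves in two ways. First, it leaves implicit that $x$ and the anchors lie on $\mathcal M$ and that the directions are orthonormal. Second, it omits the factor $\gamma_v(x)$ from the tangent sum in (4). This is a misprint, since their proof and algorithm both contain the factor. Without it the bound fails for $\mathcal M=\mathbb{R}$, $f(y)=y$, $C=\{0,1\}$, $x=0$ and weights $(1,0)$, where the left side would be $0.5$ and the right side $0$.

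## 4. Curved Manifolds

Yu and Zhang point out that their analysis shows no gain over LCC when the manifold is far from flat. The obstacle is the second order term containing $c(\mathcal M)$. Under more regularity, this term disappears if we project *before* exchanging the arguments. The reason is the familiar parity argument by which symmetric numerical rules gain one order.

**Lemma 4.1 (Cancellation of Curvature)** *Let the norm be Euclidean, and let $\mathcal M$ be a compact embedded $C^\infty$ submanifold without boundary, equipped with its true tangent planes. Let $f$ be $(\alpha,\beta,\nu)$-Lipschitz smooth and of class $C^3$. There is a constant $K$, depending only on $f$ and $\mathcal M$, such that for all codings with $C\subset\mathcal M$ and all $x\in\mathcal M$,*

$$|f(x)-\hat f(x)|\le0.5\,\alpha\,\|P_x(x-h_{\gamma,C}(x))\|+K\sum_{v\in C}|\gamma_v(x)|\,\|x-v\|^3.$$

Only the tangential part of the reconstruction error remains, and curvature enters only through the coefficient of the cubic term.

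For an example, take the unit circle, $f(y)=y_1$ and $x=(1,0)$, with equal weights on the anchors $(\cos\epsilon,\pm\sin\epsilon)$. The error of LCC is $1-\cos\epsilon$. The bound of Theorem 3.1, with $\alpha=1$, $\nu=0$ and $c(\mathcal M)=0.5$, has the same value. Lemma 4.1 gives $O(\epsilon^3)$, and by (4) the true error is $0.5(1-\cos\epsilon)^2$.

## 5. Discussions

The original proof was already short, and ours rests on the same elementary estimates: expanding $H$ recovers the same three error terms. What we remove is the work needed to reach those estimates. There is no preliminary lemma, no inserted zero sum, no regrouping of gradients, and no projection operator. The error is a telescoping sum of three differences of $H$, one for each term of the theorem. No inner product is involved, which is why any norm is allowed.

The argument also explains the factor $0.5$. The coding averages the affine function $H(x,\cdot)$ exactly, but the anchors supply only the values $H(v,x)$. The two arguments must therefore be exchanged, and $0.5$ is the factor that makes the exchange exact for all quadratics.

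Lemma 4.1 is only a partial answer to the question about curved manifolds. It assumes exact tangent planes, and its constant is not explicit. We have not studied tangents estimated from noisy data.

## A. Proofs

Fix $x$, and abbreviate $\gamma_v=\gamma_v(x)$, $h=h_{\gamma,C}(x)$ and $p_v=p_v(x)$.

### A.1. Proof of Theorem 3.1

Since $H(x,\cdot)$ is affine, $H(x,h)=\sum_v\gamma_vH(x,v)$. Hence the following sum telescopes:

$$\begin{aligned}
f(x)-\hat f(x)={}&\big[H(x,x)-H(x,h)\big]\\
&+\sum_{v\in C}\gamma_v\big[H(x,v)-H(v,x)\big]\\
&+\sum_{v\in C}\gamma_v\big[H(v,x)-H(v,p_v)\big].
\end{aligned}$$

In absolute value, the first bracket is at most $0.5\alpha\|x-h\|$ by (1). The second is at most $\nu\|x-v\|^3$ by (2). The third is at most $0.5\alpha\,c(\mathcal M)\|x-v\|^2$ by (1) and (3). The triangle inequality gives the theorem. ∎

### A.2. Proof of Lemma 4.1

For $a\in\mathcal M$, put $G(a,y)=H(a,a+P_a(y-a))$, which is affine in $y$. For $a,y\in\mathcal M$, put $D(a,y)=G(a,y)-G(y,a)$. Since $G(x,x)=f(x)$ and $G(v,x)=H(v,p_v)$,

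$$f(x)-\hat f(x)=\big[G(x,x)-G(x,h)\big]+\sum_{v\in C}\gamma_vD(x,v).$$

By (1), the bracket is at most $0.5\alpha\|P_x(x-h)\|$ in absolute value. It remains to show that $|D(a,y)|\le K\|a-y\|^3$ on $\mathcal M\times\mathcal M$.

Let $\varphi$ be a local parametrization of $\mathcal M$ that is smooth and bi-Lipschitz near the closure of an open ball $B\subset\mathbb{R}^m$. Any two points of $\varphi(B)$ can be written as $a=\varphi(s+w)$ and $y=\varphi(s-w)$ with $s\pm w\in B$. Set

$$g_s(w)=D(\varphi(s+w),\varphi(s-w)).$$

This function is odd because $D$ is antisymmetric. Taylor's theorem for $\varphi$ shows that $\mathrm{dist}(y,T_a)$ and $\mathrm{dist}(a,T_y)$ are $O(\|w\|^2)$. Here and below, the implied constants are uniform in $s$.

Since $D$ involves $\nabla f$, we apply the parity argument to its purely geometric part, which is $C^\infty$. With $Q_a=I-P_a$, expanding $G$ gives

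$$\begin{aligned}
g_s(w)={}&\big[H(a,y)-H(y,a)\big]+0.5\big(\nabla f(y)-\nabla f(a)\big)^\top Q_y(a-y)\\
&+0.5\,\nabla f(a)^\top(Q_a+Q_y)(a-y).
\end{aligned}$$

The first term is $O(\|w\|^3)$ by (2). So is the second, because $\nabla f$ is Lipschitz on bounded sets and $\|Q_y(a-y)\|=\mathrm{dist}(a,T_y)$.

In the third term, the vector $(Q_a+Q_y)(a-y)$ is a smooth odd function of $w$ with uniformly bounded third derivatives, and it is $O(\|w\|^2)$. Its Taylor terms of degrees zero and one therefore vanish, and its term of degree two vanishes by oddness. As $B$ is convex, Taylor's theorem shows that this vector is $O(\|w\|^3)$. Since $\varphi$ is bi-Lipschitz, we obtain $|D(a,y)|=O(\|a-y\|^3)$ on $\varphi(B)\times\varphi(B)$.

Finitely many sets $\varphi(B)$ cover $\mathcal M$. By the Lebesgue number lemma, there is $\delta>0$ such that any two points at distance less than $\delta$ lie in a common set of this cover. For all other pairs, $|D(a,y)|\le\delta^{-3}(\max|D|)\,\|a-y\|^3$. Take $K$ to be the largest of these finitely many constants. ∎
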